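# Unanticipated growth: a cube-root law for online service composition with replenishment

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A service platform that keeps attracting providers is replenished at a growing rate. We ask what this growth costs an operator who accepts or rejects $T$ i.i.d. requests online, compared with the best allocation in hindsight. We assume bounded independent replenishments with nondecreasing positive means, continuously distributed rewards, quadratic growth of the dual objective, and dual prices that fall as supply grows. The last condition is automatic for one service. We give a policy that knows neither the demand distribution nor the growth curve and has regret $O(T^{1/3})$. For one service with smooth demand and a smooth, strictly growing supply rate, the optimal regret is $(c_*+o(1))\,\mathcal J\,T^{1/3}$, where $\mathcal J$ is an explicit integral along the growth curve. The universal constant $c_*=0.85956\ldots$ is an Airy eigenvalue minus the expected maximum of Brownian motion with parabolic drift. It can be approached without distributional knowledge. Finally, on a simple one-service family, regret $\rho\in[\log T,T^{1/3}]$ under stationary supply forces regret of order $\sqrt{T/\rho}$ after an unannounced rise in supply. Our policy attains this trade-off.

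**KEYWORDS**

Online resource allocation, replenishment, service composition, dual prices, cube-root asymptotics

## 1. Introduction

Hu et al. (2024) introduced dynamic service composition with unanticipated replenishment. Requests for bundles of services arrive one at a time, and the operator must answer each at once while new units of service flow in. Their motivating example is a young manufacturing platform that providers keep joining. Their analysis, however, draws every replenishment from the same distribution.

If providers who join go on supplying, the replenishment rate rises over time. What is the optimal regret on such a platform, and does it matter whether the growth is known in advance?

The two regimes behave differently. Under stationary supply, a unit kept in stock retains its value until the end of the horizon, so a large safety reserve is cheap. Under growth, services become less scarce and the reserve depreciates. Informally, a reserve of size $L$ loses order $L$ in value, while steering the inventory within it costs order $T/L^2$. This suggests a loss of $T^{1/3}$ against the fluid relaxation. It does not determine the regret, because the hindsight optimum also loses order $T^{1/3}$ against that relaxation. We compute both losses.

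The contributions are as follows.

1. **A policy for any number of services.** Under regular demand and falling dual prices (Assumptions 1 and 2), our policy has regret $O(\log T+T/L^2+GL)$. Here $G$ is the total rise in the supply rate and $L\le\sqrt T$ is a parameter. Taking $L=T^{1/3}$ gives $O(T^{1/3})$ for every such growth curve, including curves with jumps (Theorem 1). Without falling prices, linear regret can be unavoidable (Proposition 1).
2. **The exact optimal regret for one service.** Under smooth demand and smooth strict growth (Assumption 3), we determine the leading term of the optimal regret, including its constant (Theorem 2). The leading term is the same whether the distributions are known or learned.
3. **A tight trade-off.** No policy can have polylogarithmic regret under stationary supply and $O(T^{1/3})$ regret under unannounced growth, even with one service and known uniform rewards (Theorem 3).

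**Outline** Section 2 reviews related work and Section 3 sets up the problem. Section 4 presents the policy and its guarantee. Section 5 gives the exact constant and the trade-off, and Section 6 concludes. Proofs are in the appendices.

## 2. Literature Review

### 2.1. *Online allocation with replenishment*

When all inventory is available at the start, regular continuous rewards lead to logarithmic regret (Li and Ye 2022; Bray 2025). Polylogarithmic regret remains possible under non-stationary demand, given one sample per period (Xu et al. 2026).

For i.i.d. replenishment, Hu et al. (2024) state an $O(\sqrt T)$ bound for a dual-price policy. We do not rely on that bound. The closest work is Chen et al. (2026). Also for i.i.d. replenishment, they obtain $\tilde O(\sqrt T)$ regret for bounded distributions and $O(\log^2T)$ for non-degenerate continuous ones. For the latter they accumulate a reserve and then spend it. They allow signed consumption, which we do not. In our model, the stationary case of Theorem 1 gives $O(\log T)$.

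Adversarial replenishment has been studied through competitive ratios (Yang et al. 2024; Kang, Liu, and Udwani 2025).

### 2.2. *Cube-root losses and drift control*

Berry and Gallager (2002) found the inverse-square trade-off between buffer size and steering cost. Kim and Randhawa (2018) and Varma et al. (2023) obtain cube-root losses for dynamic pricing in stationary queues with explicit waiting costs. Those losses are measured against a fluid bound.

We borrow three further ideas. Lifshits and Setterqvist (2015) compare offline and adaptive tracking of Brownian motion in a corridor, and our basic control is their trigonometric drift. The Airy ground state describes Brownian motion conditioned to stay above a parabola (Ferrari and Spohn 2005). The maximum of Brownian motion with parabolic drift governs random walks whose mean path has an interior extremum (Daniels and Skyrme 1985; Janson, Louchard, and Martin-Löf 2010).

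### 2.3. *Forecasting a trend*

The rate $T^{1/3}$ is familiar from online isotonic regression and trend forecasting (Kotłowski, Koolen, and Malek 2016; Baby and Wang 2019). Our forecaster combines exponential weights with the adaptive partitions of Birman and Solomjak (1967). The lower bound in Theorem 2 has a different source: it holds even when supply is deterministic and known.

To our knowledge, these works leave two gaps:

1. the optimal regret against hindsight when the supply rate grows;
2. whether the known guarantees for stationary supply are compatible with growth.

## 3. Problem Formulation

### 3.1. *Notations*

We write $[T]=\{1,\dots,T\}$, $x^+=\max\{x,0\}$, and $\mathbb I(\cdot)$ for an indicator. Vector inequalities are coordinatewise and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive constants that may change from line to line and never depend on $T$.

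### 3.2. *Problem description*

There are $I$ services, and the horizon $T\ge2$ is known. In period $t$, a replenishment $R_t\in[0,K]^I$ arrives, where $K$ is a positive integer. A request follows, with reward $r_t\in[0,\bar r]$ and consumption $a_t\in\{0,\dots,K\}^I$. An idle period has $a_t=0$ and $r_t=0$.

Requests are i.i.d. with law $\mathcal P$. Replenishments are independent of each other and of the requests. Their means $b_t=\mathbb E R_t$ have all coordinates at least $\underline b>0$.

Having seen the past, $R_t$ and the request, the operator chooses $x_t\in\{0,1\}$. The inventory

$$Q_t=Q_{t-1}+R_t-a_tx_t$$

must remain nonnegative. We take $Q_0=0$. A fixed initial stock would only add a constant to the fluid bound below.

### 3.3. *Models*

For prices $p\ge0$ define

$$f(p)=\mathbb E(r-a\cdot p)^+,\qquad d(p)=\mathbb E[a\,\mathbb I(r>a\cdot p)],\qquad F_t(p)=b_t\cdot p+f(p).$$

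The *spot price* $p_t^*$ minimises $F_t$ over $p\ge0$. It lies in $\Xi=\{p\ge0:\|p\|_1\le2\bar r/\underline b\}$, because $b_t\cdot p_t^*\le F_t(0)\le\bar r$.

**Assumption 1 (regular demand).**

(a) $\mathbb P(a\ne0,\ r=a\cdot p)=0$ for every $p\ge0$.

(b) For some $\mu>0$, we have $F_t(p)-F_t(p_t^*)\ge\frac\mu2\|p-p_t^*\|^2$ for all $t$ and all $p\in\Xi$.

Part (b) is the second-order growth property used by Li and Ye (2022). Part (a) excludes finitely many request types with fixed positive rewards.

**Assumption 2 (growth).** $b_1\le\dots\le b_T$ and $p_1^*\ge\dots\ge p_T^*$.

For one service, the first chain implies the second. Put $G=\|b_T-b_1\|_1\le IK$. Adding Assumption 1(b) at $t=1$ and $t=T$ gives $\mu\|p_1^*-p_T^*\|^2\le(b_T-b_1)\cdot(p_1^*-p_T^*)$. Hence

$$\|p_1^*-p_T^*\|\le G/\mu. \tag{1}$$

### 3.4. *Evaluation metric*

Let $\mathrm{ALG}=\sum_tr_tx_t$. Let $\mathrm{OFF}$ be the largest reward of a binary sequence, chosen in hindsight, that keeps every $Q_t\ge0$. The regret is $\mathbb E[\mathrm{OFF}-\mathrm{ALG}]$.

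Define the fluid value $\mathrm{FL}=\sum_tF_t(p_t^*)$. With $p_{T+1}^*=0$, put

$$h_t=p_t^*-p_{t+1}^*,\qquad \delta_t=(r_t-a_t\cdot p_t^*)^+-(r_t-a_t\cdot p_t^*)x_t\ge0.$$

**Lemma 1.** *For every decision sequence, online or not,*

$$\mathrm{FL}-\mathbb E\sum_tr_tx_t=\sum_t\mathbb E[\delta_t+h_t\cdot Q_t].$$

*In particular, $\mathbb E\,\mathrm{OFF}\le\mathrm{FL}$ under Assumption 2.*

*Proof.* Write $r_tx_t=(r_t-a_t\cdot p_t^*)x_t+p_t^*\cdot(R_t+Q_{t-1}-Q_t)$, sum by parts and take expectations. □

Thus the fall in price $h_t$ acts as a holding cost.

## 4. Corridor Dual-Price Algorithm

The algorithm keeps a counter of each service's reserve inside a corridor of width $L$. The corridor narrows near the end of the horizon so that the reserve is spent.

For $\gamma\ge0$, let $\Lambda=\Lambda(\gamma)>0$ be the lowest eigenvalue of

$$-\psi''+\gamma z\psi=\Lambda\psi\quad\text{on }[0,1],\qquad\psi(0)=\psi(1)=0.$$

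Let $\psi$ be its positive eigenfunction, with $\max\psi=1$, and put $\varphi=\psi'/\psi$. For $\gamma=0$ we have $\varphi(z)=\pi\cot\pi z$.

### 4.1. *Details of the algorithm*

The algorithm runs on a block of $n$ consecutive periods, renumbered $1,\dots,n$. In each period it receives a forecast $\hat b_t\in[\underline b,K]^I$ and a nonempty sample of requests, both determined by earlier periods.

**Algorithm 1** (parameters $\gamma$, $S$, $q$ and $L\ge q^2$)

Set $L_t=\min\{L,\sqrt{q^4+n-t}\}$ and $Y_{i0}=q$ for $i\in[I]$. For $t=1,\dots,n$:

1. Set $u_{it}=S\varphi(Y_{i,t-1}/L_{t-1})/L_t$ and the target consumption $y_t=\hat b_t-u_t$.
2. With $(r_\tau,a_\tau)_{\tau\le k}$ the current sample, solve
$$\max\Big\{\tfrac1k\textstyle\sum_\tau r_\tau\theta_\tau\ :\ \tfrac1k\sum_\tau a_\tau\theta_\tau+w=y_t,\ \theta\in[0,1]^k,\ w\ge0\Big\}.$$
Let $w_t$ be the optimal slack and $p_t$ an optimal dual price.
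3. Put $\tilde x_t=\mathbb I(r_t>a_t\cdot p_t)$.
4. Call the period *critical* if $\min\{Y_{i,t-1},L_{t-1}-Y_{i,t-1}\}\le2q$ for some $i$. Set $x_t=0$ if it is critical, and $x_t=\tilde x_t$ otherwise.
5. Put $\tilde Y_t=Y_{t-1}+R_t-a_t\tilde x_t-w_t$. Obtain $Y_t$ by projecting each coordinate of $\tilde Y_t$ onto $[q,L_t-q]$.

### 4.2. *Basic properties*

The first property concerns a single counter.

**Lemma 2.** *Fix $K$, $\gamma\ge0$ and $\varepsilon\in(0,\frac12]$. There are $q_0,C_0$ such that for each $q\ge q_0$ the following holds, with $C=C(K,\gamma,\varepsilon,q)$.*

*Let $S\in[\varepsilon,K^2+1]$, $L\ge q^2$ and $Y_0=q$, and define $L_t,u_t$ as in Algorithm 1. Let $Y_t$ be the projection of $Y_{t-1}+u_t+e_t+\xi_t$ onto $[q,L_t-q]$. Here $e_t$ is predictable, $\xi_t$ is a martingale difference with conditional variance at most $S$, and $|e_t|,|\xi_t|\le2K$. Put $\mathcal E=\sum_t\mathbb Ee_t^2$. Then:*

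*(a) $|u_t|\le C_0/q$. The projection acts only in critical periods, and moves the counter by at most $C$. This part does not need the variance bound.*

*(b)* $\displaystyle\sum_{t=1}^n\mathbb E\Big[\frac{u_t^2}2+\frac{\gamma S^2}{2L^3}Y_{t-1}\Big]\le(1+4\varepsilon)\frac{\Lambda S^2n}{2L^2}+C(\log L+\mathcal E)$.

*(c) The expected number of critical periods is at most $C(nL^{-5/2}+\log L+\mathcal E)$.*

From now on we fix $q\ge\max\{q_0,K\}$ so large that

$$C_0/q\le\min\{\underline b/2,\ \varepsilon/(6K)\}. \tag{2}$$

Let $\eta_t$ be the largest deviation of the sample mean of $a_i\mathbb I(r>a\cdot p)$ or $a_i\mathbb I(r\ge a\cdot p)$ from $d_i(p)$, over all $i$ and $p\ge0$. Define

$$m_t=b_t-d(p_t)-w_t,\qquad\Gamma_t=F_t(p_t^*)-F_t(p_t)+(p_t-p_t^*)\cdot m_t.$$

**Lemma 3.** *Under Assumptions 1 and 2, Algorithm 1 is feasible. Each counter follows the recursion of Lemma 2, with*

$$e_t=m_t-u_t,\qquad\xi_t=R_t-b_t-(a_t\tilde x_t-d(p_t)),\qquad\|e_t\|_\infty\le\|\hat b_t-b_t\|_\infty+\eta_t.$$

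*Moreover $\Gamma_t\le\|m_t\|^2/(2\mu)$. If $N$ is the expected number of critical periods, then*

$$\sum_{t=1}^n\big(F_t(p_t^*)-\mathbb E\,r_tx_t\big)\le\sum_{t=1}^n\mathbb E\Gamma_t+\sum_{t<n}h_t\cdot\mathbb EY_t+C(1+N). \tag{3}$$

**Lemma 4.** *For $1\le L\le\sqrt T$ there is a polynomial-time forecaster, using only $T,L,K,\underline b$ and past replenishments, such that for all nondecreasing means*

$$\sum_t\mathbb E\|\hat b_t-b_t\|^2\le C(\log T+T/L^2+GL).$$

### 4.3. *Regret upper bound*

Let $\mathsf A_L$ run Algorithm 1 on the whole horizon with $\gamma=0$, $\varepsilon=\frac12$, $S=K^2$ and width $\max\{L,q^2\}$. It takes its forecasts from Lemma 4 and uses all past requests as its sample. In period 1 the sample is a single idle request.

**Theorem 1.** *Under Assumptions 1 and 2, for $1\le L\le\sqrt T$, the policy $\mathsf A_L$ satisfies*

$$\mathrm{Regret}\le\mathrm{FL}-\mathbb E\,\mathrm{ALG}\le C\Big(\log T+\frac T{L^2}+GL\Big),$$

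*where $C$ depends only on $I,K,\bar r,\underline b,\mu$. In particular, $L=T^{1/3}$ gives regret $O(T^{1/3})$. If $G=0$, then $L=\sqrt T$ gives $O(\log T)$.*

With complementary services, more supply of one can raise the price of another. The price condition in Assumption 2 therefore cannot simply be dropped.

**Proposition 1.** *There are two instances with two services, the same demand law, and deterministic nondecreasing replenishment, both satisfying Assumption 1, such that every policy has regret $\Omega(T)$ on one of them.*

## 5. Optimal Regret for a Single Service

In this section $I=1$. Let $-\lambda=-2.338107\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$. Let $M=\max_{\tau\in\mathbb R}\{B(\tau)-\tau^2/2\}$, where $B$ is a two-sided standard Brownian motion. Then $\mathbb EM=0.996193\ldots$ (Janson, Louchard, and Martin-Löf 2010, equation (2.5)).

### 5.1. *The exact constant*

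**Assumption 3 (smooth growth).** Assumption 1(a) holds, and:

- $b_t=\beta(t/T)$, where $\beta\in C^2[0,1]$, $\beta\ge\underline b$ and $\beta'>0$;
- $\operatorname{Var}R_t=\nu(t/T)$, where $\nu$ is continuous and may vanish;
- $d(p^*(s))=\beta(s)$ for a positive price curve $p^*(s)$, and $d$ is continuously differentiable with $d'<0$ on a neighbourhood of the range of $p^*$.

Since $F_t'=b_t-d$, we have $p_t^*=p^*(t/T)$. Convexity and the boundedness of $\Xi$ then give Assumption 1(b), with $\mu$ independent of $T$. Assumption 2 also holds. Define

$$\kappa(s)=-\frac1{d'(p^*(s))},\qquad\sigma^2(s)=\nu(s)+\operatorname{Var}\big(a\,\mathbb I(r>ap^*(s))\big),$$

$$\mathcal J=\int_0^1\kappa(s)\,\sigma(s)^{4/3}\,\beta'(s)^{2/3}\,ds.$$

The price curve has derivative $-\kappa\beta'$. Also $\sigma>0$, because $d'<0$ makes both acceptance and rejection possible at the spot price.

The next lemma shows that every policy must either hold a reserve or deviate from the spot price.

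**Lemma 5.** *Suppose Assumption 1(a) holds, and $d$ is continuously differentiable with $d'<0$ near a compact interval $\Pi\subset(0,\infty)$. For each $\varepsilon\in(0,1)$ there are $\theta_0,C>0$ with the following property.*

*Take $\bar p\in\Pi$ and $\bar\nu\in[0,K^2]$, and put $\kappa=-1/d'(\bar p)$ and $\sigma^2=\bar\nu+\operatorname{Var}(a\,\mathbb I(r>a\bar p))$. Suppose that $|p_t^*-\bar p|\le\theta_0$ and $|\operatorname{Var}R_t-\bar\nu|\le\theta_0$ during $n$ consecutive periods. Then for every online policy and every $h\in(0,\theta_0]$, the sum over those periods satisfies*

$$\sum_t\mathbb E[\delta_t+hQ_t]\ge(\lambda-\varepsilon)\,n\Big(\frac{\kappa\sigma^4h^2}2\Big)^{1/3}-C.$$

The hindsight optimum pays less, by a constant factor.

**Lemma 6.** *Under Assumption 3, $\mathrm{FL}-\mathbb E\,\mathrm{OFF}=(\mathbb EM+o(1))\,\mathcal J\,T^{1/3}$.*

**Theorem 2.** *Under Assumption 3, the least regret over all online policies, including those that know all the distributions, is*

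$$(c_*+o(1))\,\mathcal J\,T^{1/3},\qquad c_*=2^{-1/3}\lambda-\mathbb EM=0.85956\ldots$$

*Moreover, there are policies $\mathsf B_\varepsilon$, which know only $T,K,\underline b$, such that*

$$\lim_{\varepsilon\downarrow0}\ \limsup_{T\to\infty}\ T^{-1/3}\,\mathrm{Regret}(\mathsf B_\varepsilon)=c_*\mathcal J.$$

**Remark 1.** For unit requests with uniform rewards on $[0,1]$ and deterministic supply $\beta<1$, the integral is $\mathcal J=\int_0^1(\beta(1-\beta)\beta')^{2/3}ds$. So even a fully announced supply schedule causes cube-root regret. Adding services that no request uses preserves Assumptions 1 and 2. Hence the worst-case order $T^{1/3}$ in Theorem 1 is optimal for every $I$.

### 5.2. *Stationary supply versus growth*

Consider unit requests with uniform rewards on $[0,1]$. In instance $\tau\in[T]$, replenishments are Bernoulli with mean $\frac14$ up to period $\tau$ and mean $\frac12$ afterwards. Instance $T$ is stationary. All these instances satisfy Assumptions 1 and 2 with common constants.

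**Theorem 3.** *There are absolute constants $c,C>0$ such that any policy with regret at most $\rho$ on the stationary instance has regret at least*

$$c\sqrt{\frac T{\rho+\log T}}-C\log T$$

*on some instance $\tau$. Conversely, for $\log T\le\rho\le T^{1/3}$, the policy $\mathsf A_L$ with $L=\sqrt{T/\rho}$ has regret $O(\rho)$ on the stationary instance and $O(\sqrt{T/\rho})$ on every instance.*

**Remark 2.** A policy with $O(\log^2T)$ regret under stationary supply, the rate obtained by Chen et al. (2026), therefore has regret $\Omega(\sqrt T/\log T)$ after a single unannounced rise.

## 6. Conclusion

With regular demand and falling prices, growth in supply changes the worst-case order of regret from at most $\log T$ to $T^{1/3}$. For one service under smooth strict growth, the leading term is explicit, and knowing the distributions does not improve it. For several interacting services we have determined the worst-case order but not the constant of each instance. That constant remains open.

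## Appendix A. Auxiliary results

### A.1. *Uniform deviations*

Half-spaces form a VC class. For $k$ i.i.d. requests, the deviation $\eta$ of Section 4.2 therefore satisfies

$$\mathbb E\eta^2\le C/k,\qquad\mathbb P(\eta>C/\sqrt k+x)\le e^{-ckx^2}.$$

This follows from the entropy bound (van der Vaart and Wellner 1996, Sections 2.6 and 2.14) and the bounded differences inequality. The same bounds hold with $a_i^2$ in place of $a_i$.

### A.2. *Exponential weights*

Let outcomes $R_t$ and finitely many expert sequences $\theta_t$ lie in $[0,K]$. Predict by the average $\hat b_t$ of the experts, with weights proportional to $\operatorname{prior}(\theta)\exp(-\sum_{\tau<t}(R_\tau-\theta_\tau)^2/(2K^2))$. Then for every expert

$$\sum_t(R_t-\hat b_t)^2\le\sum_t(R_t-\theta_t)^2+2K^2\log\frac1{\operatorname{prior}(\theta)}$$

(Cesa-Bianchi and Lugosi 2006, Section 3.3).

### A.3. *Two elementary facts*

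For $I=1$ the acceptance sets are nested. Comparing first and second moments gives

$$\big|\operatorname{Var}(a\,\mathbb I(r>ap))-\operatorname{Var}(a\,\mathbb I(r>ap'))\big|\le3K|d(p)-d(p')|. \tag{4}$$

By rescaling, $\gamma^{-2/3}\Lambda(\gamma)$ is the lowest Dirichlet eigenvalue of $-\partial_z^2+z$ on $[0,\gamma^{1/3}]$. As $\gamma\to\infty$ it decreases to the eigenvalue on the half-line, which is $\lambda$.

## Appendix B. Proofs

### B.1. *Proof of Lemma 2*

**The profile.** Put $\omega(z)=1/z+1/(1-z)$. The function $\psi$ is analytic with simple zeros at $0$ and $1$. So $\varphi(z)-1/z+1/(1-z)$ is smooth on $[0,1]$, and

$$|\varphi^{(j)}|\le C\omega^{j+1}\ \ (j=0,1,2),\qquad\omega^2\le C(1+\varphi^2),\qquad\varphi'=\gamma z-\Lambda-\varphi^2.$$

We claim that $\varphi'<0$. This is clear for $\gamma=0$. For $\gamma>0$, we have $\varphi''=\gamma>0$ at any zero of $\varphi'$. So after a zero, $\varphi'$ could not become negative again, although it tends to $-\infty$ at $1$.

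Consequently the functions

$$W=-S\log\psi,\qquad\chi(z)=z^{-1/2}+(1-z)^{-1/2}$$

are both convex and nonnegative.

**One step.** Until $q_0$ is chosen, constants do not depend on $q$. Write $z_t=Y_t/L_t$, $z=z_{t-1}$ and $\omega=\omega(z)$. We have

$$0\le L_{t-1}-L_t\le\frac1{2L_t},\qquad\omega\le\frac{4L_t}q,\qquad\sum_{t:L_t<L}L_t^{-2}\le C\log L.$$

Thus $|u_t|\le C_0/q$, and the step before projection is bounded by a constant. Part (a) follows for large $q$.

Before projection, the new scaled position is

$$\tilde z=z+\frac{u_t+e_t'+\xi_t}{L_t},\qquad e_t'=e_t+z(L_{t-1}-L_t).$$

Here $e_t'$ is predictable and bounded, and $\sum_t\mathbb Ee_t'^2\le C(\mathcal E+\log L)$. Also $|\tilde z-z|\le(C/q)\min\{z,1-z\}$. For large $q$, the function $\omega$ therefore changes by a bounded factor between $z$ and $\tilde z$.

Let $(H,k)$ be $(W,0)$ or $(\chi,\frac12)$, so that $|H^{(j)}|\le C\omega^{k+j}$ for $j=1,2,3$. Since $q/L_t\le1/q$, the interval onto which $\tilde z$ is projected contains the minimiser of $H$ when $q$ is large. So $H(z_t)\le H(\tilde z)$. Writing $\mathbb E_t$ for expectation given the past, Taylor's formula and $H''\ge0$ give

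$$\mathbb E_tH(z_t)-H(z)\le\frac{H'(z)(u_t+e_t')}{L_t}+\frac{H''(z)\,[S+(u_t+e_t')^2]}{2L_t^2}+\frac{C\omega^{k+3}}{L_t^3}.$$

Now use $\omega/L_t\le4/q$, $|u_t|\le C_0/q$, and Young's inequality on the term $H'e_t'/L_t$. For any $\alpha>0$,

$$\mathbb E_tH(z_t)-H(z)\le\frac{S\varphi H'+SH''/2+(\alpha+C/q)\,\omega^{k+2}}{L_t^2}+C_\alpha\,\omega^ke_t'^2. \tag{5}$$

**Part (b).** For $H=W$, the equation for $\varphi'$ gives

$$S\varphi W'+\tfrac S2W''=\tfrac{S^2}2(\Lambda-\gamma z-\varphi^2).$$

Choose $\alpha$ small and $q_0$ large, so that $(\alpha+C/q)\omega^2\le\frac\varepsilon2S^2(\varphi^2+\Lambda)$. Then (5) becomes

$$(1-\varepsilon)\frac{u_t^2}2+\frac{\gamma S^2z}{2L_t^2}+\mathbb E_tW(z_t)-W(z)\le(1+\varepsilon)\frac{\Lambda S^2}{2L_t^2}+Ce_t'^2.$$

Sum over $t$, using $z/L_t^2\ge Y_{t-1}/L^3$, $W\ge0$, $W(z_0)\le C\log L$ and $\sum_tL_t^{-2}\le n/L^2+C\log L$. Dividing by $1-\varepsilon$ gives (b).

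**Part (c).** Near either endpoint, $\varphi\chi'+\chi''/2\sim(-\frac12+\frac38)\omega^{5/2}$. So this expression is at most $C-\omega^{5/2}/16$ on $(0,1)$. Decrease $\alpha$ and increase $q_0$ if needed, and multiply (5) by $L_t^{-1/2}$:

$$L_t^{-1/2}\big(\mathbb E_t\chi(z_t)-\chi(z)\big)\le-c(\omega/L_t)^{5/2}+CL_t^{-5/2}+Ce_t'^2.$$

Replacing $L_t^{-1/2}\chi(z)$ by $L_{t-1}^{-1/2}\chi(z)$ costs at most $CL_t^{-2}\mathbb I(L_t<L)$. Since $L_0^{-1/2}\chi(z_0)\le C$, telescoping gives

$$\sum_t\mathbb E\big(\omega(z_{t-1})/L_t\big)^{5/2}\le C(nL^{-5/2}+\log L+\mathcal E).$$

In a critical period $\omega/L_t\ge1/(2q)$, and (c) follows. □

### B.2. *Proof of Lemma 3*

**Feasibility.** We show by induction that $Q_t\ge Y_t-q\mathbf 1$. If a request is accepted, the period is not critical, so every coordinate of $Q_{t-1}$ exceeds $q\ge K$. Hence $Q_t\ge0$. Since $x_t\le\tilde x_t$ and $w_t\ge0$, we also have $Q_t\ge\tilde Y_t-q\mathbf 1$. These two bounds imply the claim after projection.

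**The dual step.** By (2), $y_t\ge(\underline b/2)\mathbf 1$. LP duality gives $y_t\cdot p_t\le\bar r$, so $p_t\in\Xi$. Complementary slackness gives $p_t\cdot w_t=0$. It also gives $\theta_\tau=1$ when $r_\tau>a_\tau\cdot p_t$, and $\theta_\tau=0$ when $r_\tau<a_\tau\cdot p_t$.

Therefore $\hat d_t=y_t-w_t$ satisfies $\|\hat d_t-d(p_t)\|_\infty\le\eta_t$. Moreover

$$m_t=u_t+(b_t-\hat b_t)+(\hat d_t-d(p_t)),\qquad\tilde Y_t-Y_{t-1}=m_t+\xi_t.$$

This proves the statements about $e_t$ and $\xi_t$. By Assumption 1(b),

$$\Gamma_t\le-\tfrac\mu2\|p_t-p_t^*\|^2+\|p_t-p_t^*\|\,\|m_t\|\le\frac{\|m_t\|^2}{2\mu}.$$

**The reward.** Since $p_t\cdot w_t=0$,

$$\mathbb E_t[r_t\tilde x_t]=f(p_t)+p_t\cdot d(p_t)=F_t(p_t)-p_t\cdot m_t.$$

So $F_t(p_t^*)-\mathbb E_t[r_t\tilde x_t]=\Gamma_t+p_t^*\cdot\mathbb E_t[\tilde Y_t-Y_{t-1}]$. Replacing $\tilde x_t$ by $x_t$ and $\tilde Y_t$ by $Y_t$ costs at most $CN$ in total, by Lemma 2(a). Finally,

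$$\sum_{t=1}^np_t^*\cdot(Y_t-Y_{t-1})\le\sum_{t<n}h_t\cdot Y_t+p_n^*\cdot Y_n,$$

and every coordinate of $Y_n$ is at most $q^2$. This gives (3). □

### B.3. *Proof of Lemma 4*

Treat each service separately, and let $g$ be the total rise in its mean. Round $L$ up to a power of two. Extend the horizon to a multiple of $L^2$, keeping the last mean constant.

**The prior.** Start from consecutive intervals of length $L^2$. Recursively halve each interval of length at least two with probability $\frac12$. Give the resulting leaves, in time order, values in $\{0,1/L,\dots,K\}$. The first value is uniform. After a value $v$, the next value $v'$ has probability proportional to $2^{-L|v'-v|}$; the normalising sum is at most 3.

Apply A.2 to these piecewise-constant sequences, and clip the forecast to $[\underline b,K]$. The current leaf and its value form a Markov chain with $O(L\log(2L))$ states per period. So the forward algorithm computes the forecast in polynomial time.

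Taking expectations in A.2 cancels the variances of $R_t$. For every deterministic expert $\theta$,

$$\sum_t\mathbb E(\hat b_t-b_t)^2\le\sum_t(\theta_t-b_t)^2+2K^2\log\frac1{\operatorname{prior}(\theta)}. \tag{6}$$

**The comparator.** Split an interval $U$ exactly when $|U|\operatorname{osc}_U(b)^2>1$, where $\operatorname{osc}_U(b)$ is the rise of $b$ within $U$. By monotonicity, at most $g\sqrt j$ intervals of length $j$ are split. Summing over dyadic $j\le L^2$, the number of leaves is

$$n_0\le T/L^2+1+4gL.$$

On each leaf, let $\theta$ be the first mean rounded down to the grid. The squared error on a leaf is at most $|U|(\operatorname{osc}_U(b)+1/L)^2\le4$. The prior weight of this expert is at least

$$2^{-2n_0}\,(KL+1)^{-1}\,3^{-n_0}\,2^{-(gL+1)}.$$

Substituting in (6) and summing over the services proves the lemma. □

### B.4. *Proof of Theorem 1*

By Lemma 3, Lemma 4 and A.1,

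$$\sum_t\mathbb E\|e_t\|^2\le C(\log T+T/L^2+GL).$$

Each coordinate of $\xi_t$ has conditional variance at most $K^2=S$. Lemma 2, applied to each service, bounds $\sum_t\mathbb E\|u_t\|^2$ and $N$ by the same order. The same therefore holds for $\sum_t\mathbb E\Gamma_t$.

Every counter is at most $q^2L$, and $h_t\ge0$. So (1) gives

$$\sum_{t<T}h_t\cdot Y_t\le q^2L\,\|p_1^*-p_T^*\|_1\le CGL.$$

Now apply (3) and Lemma 1. □

### B.5. *Proof of Proposition 1*

Let $a$ be uniform on $\{(1,0),(0,1),(1,1)\}$, and let $r$ be independent and uniform on $[0,1]$. For $p_1+p_2\le1$,

$$d(p)=\tfrac13(2-2p_1-p_2,\ 2-p_1-2p_2).$$

The supply rates $b=(11,11)/30$ and $b'=(11,14)/30$ have spot prices $(0.3,0.3)$ and $(0.4,0.1)$. The Hessian of $f$ is positive definite at both, so Assumption 1 holds. The first instance supplies $b$ throughout. The second switches to $b'$ after period $\tau=\lfloor T/2\rfloor$.

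Suppose a policy has regret $o(T)$ on the first instance, along some sequence of horizons. Theorem 1 gives $\mathrm{FL}-\mathbb E\,\mathrm{OFF}=O(\log T)$ there, so Lemma 1 gives $\sum_t\mathbb E\delta_t=o(T)$.

A deviation from the spot-price rule has $\delta_t=|r_t-a_t\cdot p_t^*|$. This quantity is below $\theta$ with probability at most $2\theta$. Hence the expected number of deviations is $o(T)$, and $\mathbb E\|Q_\tau\|=o(T)$. The law of $Q_\tau$ is the same on both instances. So Lemma 1 gives $\mathbb E\,\mathrm{ALG}\le\mathrm{FL}+o(T)$ on the second.

On the second instance, consider instead fixed prices with consumption rates $b-(\theta,0)$ up to $\tau$ and $b'+(\theta,0)$ afterwards. By the law of large numbers, only $o(T)$ of these acceptances fail for lack of stock. The gradient of the reward rate with respect to consumption is the price. So this rule earns

$$\mathrm{FL}+\tfrac T2\big(0.1\,\theta-O(\theta^2)\big)-o(T).$$

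A small fixed $\theta>0$ shows that the regret on the second instance is $\Omega(T)$. □

### B.6. *Proof of Lemma 5*

**The test function.** For $z\ge0$ put $\varphi_0(z)=(\mathrm{Ai}'/\mathrm{Ai})(z-\lambda+\varepsilon/3)$. Then $\varphi_0'+\varphi_0^2=z-\lambda+\varepsilon/3$, and $\varphi_0(z)=O(\sqrt z)$ at infinity.

Let $\zeta$ be a smooth cutoff with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Set $\bar\varphi(z)=\zeta(z/A)\varphi_0(z)$. For a large fixed $A\ge\lambda$ and all $z\ge0$,

$$z-\bar\varphi'-\bar\varphi^2\ge(1-\zeta)z+\zeta(\lambda-\varepsilon/3)-O(A^{-1/2})\ge\lambda-\varepsilon/2. \tag{7}$$

Extend $\bar\varphi$ to a smooth compactly supported function on $\mathbb R$. Define $\ell$ by $h=\kappa\sigma^4/(2\ell^3)$, and put

$$\Phi(x)=-\kappa\sigma^2\int_0^{x/\ell}\bar\varphi(z)\,dz.$$

The quantities $\kappa$ and $\sigma$ are bounded above and away from zero, uniformly over $\bar p$ and $\bar\nu$. So $\Phi$ is bounded and $\Phi^{(j)}=O(\ell^{-j})$ for $j\le3$. Below, $o(\cdot)$ refers to $\theta_0\to0$ and is uniform in everything else.

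**One step.** Condition on the past. Write $Q=Q_{t-1}$, $p=p_t^*$, $x^\circ=\mathbb I(r_t>a_tp)$ and $Q^\circ=Q+R_t-a_tx^\circ$. Since $p>0$, we have $d(p)=b_t$. Thus $Q^\circ-Q$ has mean zero, and by (4) its variance is $\sigma^2+o(1)$. Therefore

$$\mathbb E_t\Phi(Q^\circ)-\Phi(Q)=\tfrac{\sigma^2}2\Phi''(Q)+o(\ell^{-2}). \tag{8}$$

Whatever the decision $x_t$, the mean value theorem gives some $Q'$ within $K$ of $Q$ such that

$$\delta_t+\Phi(Q_t)-\Phi(Q^\circ)=(x^\circ-x_t)\big(r_t-a_t(p-\Phi'(Q'))\big).$$

Put $\theta_\pm=(\mp\Phi'(Q)+C\ell^{-2})^+$, so that $-\theta_+\le\Phi'(Q')\le\theta_-$. Checking the cases $x^\circ>x_t$ and $x^\circ<x_t$, the right side above is at least

$$-\int_0^{\theta_+}a_t\,\mathbb I\big(a_tp<r_t\le a_t(p+v)\big)\,dv-\int_0^{\theta_-}a_t\,\mathbb I\big(a_t(p-v)<r_t\le a_tp\big)\,dv.$$

The two integrands have means $d(p)-d(p+v)$ and $d(p-v)-d(p)$. Both equal $(1+o(1))v/\kappa$. Hence

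$$\mathbb E_t[\delta_t+\Phi(Q_t)-\Phi(Q^\circ)]\ge-\frac{\Phi'(Q)^2}{2\kappa}-o(\ell^{-2}). \tag{9}$$

Add (8) and (9), and use $hQ_t\ge hQ-O(\ell^{-3})$. With $z=Q/\ell\ge0$,

$$\mathbb E_t[\delta_t+hQ_t+\Phi(Q_t)-\Phi(Q)]\ge\frac{\kappa\sigma^4}{2\ell^2}\big(z-\bar\varphi'(z)-\bar\varphi(z)^2-o(1)\big).$$

By (7), the right side is at least $(\lambda-\varepsilon)(\kappa\sigma^4h^2/2)^{1/3}$ when $\theta_0$ is small. Sum over the $n$ periods and use the boundedness of $\Phi$. □

### B.7. *Proof of Lemma 6*

**Relaxation.** Let $\mathrm{LP}$ be the hindsight value when decisions may lie in $[0,1]$. By duality,

$$\mathrm{LP}=\min_{\bar r\ge p_1\ge\dots\ge p_T\ge0}\ \sum_t\big[p_tR_t+(r_t-a_tp_t)^+\big]. \tag{10}$$

The restriction $p_1\le\bar r$ is harmless, since $a_t\ge1$ whenever $r_t>0$.

Take optimal primal and dual solutions $y$ and $p$. Each fractional $y_t$ has $r_t=a_tp_t$. Round these variables in time order, rounding up exactly when this keeps $Z_t=\sum_{\tau\le t}a_\tau(y_\tau-x_\tau)$ nonnegative. Then $0\le Z_t\le K$, so $x$ is feasible. With $p_{T+1}=0$, the reward lost is

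$$\sum_tp_t(Z_t-Z_{t-1})=\sum_t(p_t-p_{t+1})Z_t\le K\bar r.$$

Thus $0\le\mathrm{LP}-\mathrm{OFF}\le K\bar r$.

**Decomposition by price level.** For $v\ge0$ and $0\le k\le T$, put

$$H_v(k)=\sum_{t\le k}R_t+\sum_{t>k}a_t\,\mathbb I(r_t>va_t).$$

The objective in (10) equals $\int_0^{\bar r}H_v(k(v))\,dv$, where $k(v)=\#\{t:p_t>v\}$. Up to null sets, every nonincreasing function $k(v)$ arises in this way.

The increments $H_v(k)-H_v(k-1)$ are nondecreasing in $v$. So the least minimiser of $H_v$ is nonincreasing in $v$, and therefore $\mathrm{LP}=\int_0^{\bar r}\min_kH_v(k)\,dv$.

Similarly $\mathrm{FL}=\int_0^{\bar r}\mathbb EH_v(k_v)\,dv$, with $k_v=\#\{t:p_t^*>v\}$. Hence

$$\mathrm{FL}-\mathbb E\,\mathrm{LP}=\int_0^{\bar r}\mathbb ED_v\,dv,\qquad D_v=\max_k\big[H_v(k_v)-H_v(k)\big].$$

**Tail bounds.** The increments of $H_v$ are independent and bounded, with means $b_t-d(v)$. These means are nonpositive for $t\le k_v$ and nonnegative afterwards. Since $\beta'\ge c$,

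$$\mathbb E[H_v(k_v+j)-H_v(k_v)]\ge\frac{c\,|j|(|j|-1)}{2T}.$$

Let $x\ge1$ and let $T$ be large. Apply Kolmogorov's inequality on each range $2^ixT^{2/3}\le|j|\le2^{i+1}xT^{2/3}$ and sum over $i\ge0$. Uniformly in $v$,

$$\mathbb P\big(H_v(k_v+j)\le H_v(k_v)\text{ for some }|j|\ge xT^{2/3}\big)\le Cx^{-3}. \tag{11}$$

Now use (11) with $\sqrt x$ in place of $x$, and Kolmogorov's inequality on $|j|\le\sqrt x\,T^{2/3}$. This gives

$$\mathbb P(D_v>xT^{1/3})\le Cx^{-3/2}. \tag{12}$$

**The limit.** Let $v=p^*(s)$ with $0<s<1$, so that $k_v=sT+O(1)$. By the functional central limit theorem for bounded triangular arrays,

$$T^{-1/3}\big[H_v(k_v)-H_v(k_v+\lfloor\tau T^{2/3}\rfloor)\big]\Rightarrow\sigma(s)B(\tau)-\beta'(s)\tau^2/2$$

on compact intervals of $\tau$. The bound (11) localises the maximum, and (12) gives uniform integrability. By Brownian scaling,

$$T^{-1/3}\,\mathbb ED_v\to\big(\sigma(s)^4/\beta'(s)\big)^{1/3}\,\mathbb EM.$$

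For fixed $v$ outside $[p^*(1),p^*(0)]$, the means $b_t-d(v)$ have one sign and are bounded away from zero. Hoeffding's inequality then gives $\mathbb ED_v=O(1)$.

By (12), dominated convergence applies in $v$. The substitution $|dv|=\kappa(s)\beta'(s)\,ds$ gives the limit $\mathcal J\,\mathbb EM$. □

### B.8. *Proof of Theorem 2*

By Lemma 6, it suffices to show that the best online loss against $\mathrm{FL}$ is $(2^{-1/3}\lambda+o(1))\mathcal JT^{1/3}$, and that the policies $\mathsf B_\varepsilon$ approach it.

**Lower bound.** Fix $\varepsilon$. Divide the horizon into $k$ nearly equal parts, with $k$ so large that Lemma 5 applies to each. On a given part, $h_t\ge(1-o(1))\min(\kappa\beta')/T$, where the minimum is over that part. This includes $t=T$, since $h_T=p_T^*$.

Apply Lemma 5 on each part with this value of $h$, and add the results using Lemma 1. Let $T\to\infty$, then $k\to\infty$, then $\varepsilon\to0$. Uniformly over policies,

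$$\liminf_{T\to\infty}T^{-1/3}(\mathrm{FL}-\mathbb E\,\mathrm{ALG})\ge\lambda\int_0^1\Big(\frac{\kappa\sigma^4(\kappa\beta')^2}2\Big)^{1/3}ds=2^{-1/3}\lambda\mathcal J. \tag{13}$$

**The policy $\mathsf B_\varepsilon$.** Put $\gamma=1/\varepsilon$ and choose $q$ as in (2). Divide the horizon into blocks of length $n=\lceil T^{4/5}\rceil$; the last may be shorter. On the first block run $\mathsf A_{n^{1/3}}$. By Theorem 1, this loses $O(T^{4/15})$ against the block's fluid value.

On each later block, start Algorithm 1 afresh, with the following inputs computed from the preceding block.

- The sample consists of that block's $n$ requests.
- Fit a least-squares line to its replenishments. Let $\hat g$ be the slope, and let $\hat b_t$ be the extrapolated value clipped to $[\underline b,K]$.
- Let $\hat p$ be the sample dual price for the target $\hat b_t$ of the new block's first period. Let $\hat\sigma^2$ be the mean squared residual of the line plus the sample variance of $a\,\mathbb I(r>a\hat p)$.
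- Set $S=\hat\sigma^2+\varepsilon$. Set $L=\max\{q^2,(\gamma S^2/(2\hat g))^{1/3}\}$ if $\hat g>0$, and $L=q^2$ otherwise.

Since $\hat\sigma^2\le K^2$, we have $S\in[\varepsilon,K^2+1]$.

**Accuracy of the inputs.** Let the block start at time $sT$. Over this block and the preceding one, $b_t$ is within $O(n^2/T^2)=O(T^{-2/5})$ of the tangent line at $s$. The extrapolated values, and $n\hat g$, are linear combinations of the observations with weights $O(1/n)$, and they are exact on lines.

By Hoeffding's inequality and A.1, with probability $1-O(T^{-2})$ we have, throughout the block,

$$|\hat b_t-b_t|,\quad\eta_t,\quad n\,|\hat g-\beta'(s)/T|\ \le\ T^{-3/8},\qquad|\hat\sigma^2-\sigma^2(s)|\le\varepsilon/4. \tag{14}$$

For the last inequality, the mean squared residual concentrates at $\nu(s)+o(1)$. The sample variance is handled by A.1 and (4), because $d(\hat p)=\beta(s)+o(1)$. Blocks on which (14) fails contribute $o(1)$ to the total expected loss.

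**Loss on a block.** Condition on the past and assume (14). For large $T$,

$$\hat g=(1+o(1))\frac{\beta'(s)}T,\qquad\frac{\gamma S^2}{2L^3}=\hat g,\qquad L=\Theta(T^{1/3}),\qquad|e_t|\le2T^{-3/8}.$$

We have $|d(p_t)-b_t|\le|m_t|$. This is an equality if $w_t=0$. Otherwise $p_t=0$, and $0\le d(0)-b_t=-m_t-w_t$.

By (2), (4) and (14), the conditional variance of $\xi_t$ is therefore at most $\sigma^2(s)+\varepsilon/2+o(1)\le S$. So Lemma 2 applies.

Write $o_\varepsilon$ for a quantity that is uniform over blocks and tends to zero when first $T\to\infty$ and then $\varepsilon\to0$. Since $|m_t|\le\varepsilon$, we have $p_t-p_t^*=o_\varepsilon$. Hence

$$F_t(p_t)-F_t(p_t^*)=\int_{p_t^*}^{p_t}\big(d(p_t^*)-d(v)\big)\,dv=(1+o_\varepsilon)\frac{(p_t-p_t^*)^2}{2\kappa(s)}.$$

It follows that

$$\Gamma_t\le(1+o_\varepsilon)\,\kappa(s)\frac{m_t^2}2\le(1+o_\varepsilon)\,\kappa(s)\frac{u_t^2}2+C_\varepsilon e_t^2.$$

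Also $h_t=(1+o(1))\kappa(s)\hat g$ for $t<T$, and $nL^{-5/2}=O(1)$. By (3) and Lemma 2(b) and (c), a block of length $n'\le n$ loses at most

$$(1+o_\varepsilon)\,\kappa(s)\frac{\Lambda S^2n'}{2L^2}+C_\varepsilon\big(\log T+nT^{-3/4}\big).$$

By the choice of $L$ and A.3,

$$\frac{\Lambda S^2}{2L^2}=\frac{\Lambda(\gamma)}{\gamma^{2/3}}\,2^{-1/3}S^{2/3}\hat g^{2/3}=(1+o_\varepsilon)\,2^{-1/3}\lambda\,\sigma(s)^{4/3}\Big(\frac{\beta'(s)}T\Big)^{2/3}.$$

Sum over the $O(T^{1/5})$ blocks. The main terms form a Riemann sum for $\mathcal J$, and the other terms total $O(T^{4/15})$. Thus

$$\mathrm{FL}-\mathbb E\,\mathrm{ALG}\le(1+o_\varepsilon)\,2^{-1/3}\lambda\,\mathcal J\,T^{1/3}.$$

Together with (13) and Lemma 6, this proves both assertions. □

### B.9. *Proof of Theorem 3*

The upper bounds follow from Theorem 1, with $G=0$ and $G\le\frac14$ respectively.

For the lower bound, apply Theorem 1 with $G=0$ separately to each stretch of constant supply rate. This gives a feasible allocation, so on every instance

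$$\mathrm{FL}-\mathbb E\,\mathrm{OFF}\le C\log T. \tag{15}$$

On the stationary instance, Lemma 1 now gives $\sum_t\mathbb E\delta_t\le\rho+C\log T$. By Lemma 5 there are absolute constants $c_1,C_1,\theta_0$ such that, with $\rho'=\rho+C_1\log T$,

$$h\sum_t\mathbb EQ_t\ge c_1Th^{2/3}-\rho'\qquad(0<h\le\theta_0).$$

Choose $h$ so that $c_1Th^{2/3}=2\rho'$. If $h>\theta_0$, then $\rho'\ge cT$, and the claimed lower bound is trivial for large enough $C$. Otherwise some $\tau\in[T]$ satisfies

$$\mathbb EQ_\tau\ge\tfrac{c_1}2h^{-1/3}\ge c\sqrt{T/\rho'}.$$

Instance $\tau$ agrees in law with the stationary instance up to period $\tau$, so $Q_\tau$ has the same law there. On instance $\tau$ we have $h_\tau\ge\frac14$. Lemma 1 and (15) then bound its regret below by $\frac14\mathbb EQ_\tau-C\log T$, as claimed. □
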